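# One Temperature is Enough (for Optimal Boltzmann Exploration)

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann exploration chooses actions by applying `softmax` to their average rewards. How to set its temperature has remained unresolved even in multi-armed bandits: monotone schedules are known to fail, and the known remedies either require the horizon and the reward gap, or give up on using a single temperature. We answer this question using the *dispersion* of `softmax` over many items. With $n$ arms, dispersion forces every temperature schedule, monotone or not, to miss the optimal regret by a factor of order $n$, and this order is tight. A temperature driven by the entropy of past decisions removes the factor, without knowledge of the horizon or the gaps. Finally, we determine the best asymptotic regret of any temperature rule as the value of a linear programme. It equals the Lai–Robbins optimum for Gaussian rewards of equal variance. For Bernoulli rewards it is within a factor of two of that optimum, and equals it on all instances exactly when $n\le3$.

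## 1. Motivation

One of the oldest ways to turn value estimates $\mathbf e\in\mathbb R^n$ into exploratory behaviour is to sample an action from

$$
\mathtt{softmax}(\beta\mathbf e)_i=\frac{\exp(\beta e_i)}{\sum_j\exp(\beta e_j)},
$$

where $1/\beta$ is the *temperature*. This is *Boltzmann exploration* (Sutton & Barto, 1998). It has one parameter, which must serve all actions at once.

Cesa-Bianchi et al. (2017) asked what the right tuning of this parameter is in stochastic bandits. They showed that monotone schedules are suboptimal, and obtained logarithmic regret from a schedule that is told the horizon and the gap. To dispense with that knowledge, they moved to a different algorithm, with a separate scale for every arm. This leaves open whether **one** temperature can be tuned without such knowledge, and how close to optimal it can get.

We approach the question through an idea from the study of Transformers. Veličković et al. (2025) observed that a `softmax` over $n$ logits of bounded spread gives each item weight $\Theta(1/n)$. They called this *dispersion*, and counteracted it by adapting the temperature to the entropy. In a bandit, dispersion means that the exploration an arm receives at a given temperature depends on how many other arms look good. A schedule cannot see this number, whereas the entropy reveals it.

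**Key Theoretical Results.** Let $\Delta_i$ be the gap of arm $i$, let $\Delta_{\min}$ be the smallest positive gap, and let $T$ be the number of rounds. For unit-variance Gaussian rewards we prove the following, with sums taken over suboptimal arms.

| Temperature rule | Regret | Result |
|---|---|---|
| Any consistent schedule | at least $(1-o(1))(n-1)\ln T/\Delta_{\min}$ | Theorem 2.3 |
| An explicit schedule | $O(n\sum_i\ln T/\Delta_i)$ | Theorem 3.1 |
| Entropy-adaptive, deterministic | $O(\sum_i\ln T/\Delta_i)$ | Theorem 3.1 |
| Best adaptive rule | $(1+o(1))\sum_i2\ln T/\Delta_i$ | Theorem 4.2, Corollary 4.3 |

None of our policies knows $T$ or the gaps. The last row is optimal among all consistent bandit algorithms.

**Background.** Singh et al. (2000) scale the temperature by the spread of the estimates and prove convergence in the limit, without a logarithmic regret bound. Cesa-Bianchi & Fischer (1998) analyse a variant that requires a lower bound on the gap. Other guarantees concern rules that change the logits. Exp3 uses importance-weighted sums (Auer et al., 2002). Boltzmann–Gumbel exploration uses arm-dependent noise, with a regret bound of order $n\ln^2T/\Delta_{\min}$ (Cesa-Bianchi et al., 2017). Minimum empirical divergence (Honda & Takemura, 2011) and Maillard sampling (Bian & Jun, 2022) are asymptotically optimal, but put each arm's sample count into its logit. To our knowledge, no such optimality result was known for a single temperature applied to the plain empirical means.

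**Primer on Bandits and Boltzmann Policies.** There are $n\ge2$ arms, each giving i.i.d. rewards. We label their means $1>\mu_1\ge\dots\ge\mu_n>0$, an order unknown to the learner, and put $\Delta_i=\mu_1-\mu_i$. If $N_i(T)$ counts the pulls of arm $i$ in $T$ rounds, the regret is $R_T=\sum_i\Delta_i\,\mathbb EN_i(T)$.

A *Boltzmann policy* first pulls every arm once. In each round $t>n$, it chooses $\beta_t\in[0,\infty]$ from the history, possibly at random. It then samples an arm from

$$
\boldsymbol\alpha_t=\mathtt{softmax}(\beta_t\hat{\boldsymbol\mu}),
$$

where $\hat\mu_i$ is the average of all rewards of arm $i$ so far. For $\beta_t=\infty$ this is uniform on the empirically best arms. The policy is a *schedule* if the sequence $(\beta_t)$ is fixed in advance. We write

$$
\hat\Delta_i=\max_j\hat\mu_j-\hat\mu_i,\qquad S_i(T)=\sum_{n<t\le T}\alpha_{t,i}.
$$

Our asymptotic results concern two models: Gaussian arms with known variances $\sigma_i^2$, and Bernoulli arms. An *instance* of either model has a unique best arm. Let $d_i(x,y)$ be the Kullback–Leibler divergence between the laws of arm $i$ with means $x$ and $y$. In the Gaussian model it equals $(x-y)^2/(2\sigma_i^2)$. Put $d_i=d_i(\mu_i,\mu_1)$.

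A policy is *consistent* if $R_T=o(T^a)$ for all $a>0$ on all instances of the model. We use the following theorem of Lai & Robbins (1985); see Burnetas & Katehakis (1996) for arm-dependent families. Every consistent policy satisfies, for all $i\ge2$ and $\epsilon>0$,

$$
\Pr\big[N_i(T)\ge(1-\epsilon)\ln T/d_i\big]\longrightarrow1. \tag{1}
$$

In particular, $\liminf R_T/\ln T\ge c_{\rm LR}:=\sum_{i\ge2}\Delta_i/d_i$.

## 2. Dispersion in `softmax` and Temperature Schedules

We begin with a form of the dispersion lemma of Veličković et al. (2025) that tracks individual arms.

**Lemma 2.1 (Exploration is diluted by good arms).** *Let $\boldsymbol\alpha=\mathtt{softmax}(\beta\hat{\boldsymbol\mu})$ with $\beta<\infty$, and let $m=\max_j\alpha_j$. Then $1/n\le m\le1$ and $\alpha_i=me^{-\beta\hat\Delta_i}$. If $k\ge1$ logits exceed $\hat\mu_i$ by at least $y>0$, then $\alpha_i\le e^{-\beta y}/k$.*

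The dilution is therefore measured by $m=e^{-H_\infty(\boldsymbol\alpha)}$, where $H_\infty$ is the min-entropy. The last bound also holds for $\beta=\infty$, reading $e^{-\infty}=0$.

*Proof.* The coefficients sum to one and are proportional to $e^{-\beta\hat\Delta_i}$, whose largest value is one. For the last claim, retain only the $k$ specified terms in the denominator of $\alpha_i$. ∎

To apply this along a run, we need the logits to settle.

**Lemma 2.2 (Consistent policies learn every mean).** *Under a consistent Boltzmann policy, almost surely $N_i(T)\to\infty$, $\hat\mu_i\to\mu_i$ and $N_i(T)/S_i(T)\to1$ for every arm.*

*Proof.* The counts tend to infinity in probability, by (1) for $i\ge2$ and by $R_T=o(T)$ for $i=1$. As they are monotone, they do so almost surely. The strong law then gives $\hat\mu_i\to\mu_i$. The last claim is Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15): almost surely, if infinitely many of a sequence of adapted events occur, their number is asymptotic to the sum of their conditional probabilities. ∎

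**Theorem 2.3 (Every schedule pays for dispersion).** *In the unit-variance Gaussian model, every consistent schedule satisfies, on every instance,*

$$
\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{n-1}{\Delta_2}.
$$

In other words, a schedule behaves as though all suboptimal arms were as hard to reject as the runner-up.

*Proof.* For $y\in(0,1)$, define the deterministic quantity $Q_T(y)=\sum_{n<t\le T}e^{-\beta_ty}$.

Take $\epsilon>0$ with $x=y+2\epsilon<1$. Consider an auxiliary instance in which arm $n$ has gap $x$ and all other gaps are below $\epsilon$. By Lemma 2.2, almost surely the other $n-1$ logits eventually exceed $\hat\mu_n$ by at least $y$. Lemma 2.1 then gives

$$
S_n(T)\le\frac{Q_T(y)}{n-1}+O(1)\qquad\text{almost surely}.
$$

Combine this with $N_n(T)/S_n(T)\to1$ and with (1), where $d_n=x^2/2$. Letting $\epsilon\to0$ yields

$$
\liminf_{T\to\infty}\frac{Q_T(y)}{\ln T}\ge\frac{2(n-1)}{y^2}. \tag{2}
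$$

Now return to the given instance and take $y\in(\Delta_2,1)$. Almost surely, $\alpha_{t,2}\ge e^{-\beta_ty}\alpha_{t,1}$ for all large $t$. Whether or not $\alpha_{t,1}\ge1/2$, this implies $1-\alpha_{t,1}\ge e^{-\beta_ty}/2$. Since $R_T\ge\Delta_2\,\mathbb E\sum_{n<t\le T}(1-\alpha_{t,1})$, Fatou's lemma and (2) give $\liminf R_T/\ln T\ge(n-1)\Delta_2/y^2$. Let $y\downarrow\Delta_2$. ∎

If $\Delta_2\to0$ while the other gaps stay fixed, the ratio of this bound to $c_{\rm LR}$ tends to $(n-1)/2$.

**Remark 2.4.** Bounded corrections to a schedule do not remove this effect. Suppose a consistent policy always has $\beta_t\in[b_t,\kappa b_t]$ for a schedule $(b_t)$ and a constant $\kappa$. The entropy correction of Veličković et al. (2025) has this form. Then (2) holds for $(b_t)$, and the second half of the proof applies with $y\in(\kappa\Delta_2,1)$. The lower bound becomes $(n-1)/(\kappa^2\Delta_2)$ whenever $\kappa\Delta_2<1$.

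## 3. Adaptive Temperature

Lemma 2.1 suggests a remedy. A round gives a competitive arm about $m_t=\max_j\alpha_{t,j}$ samples in expectation. We therefore cool the policy according to the accumulated value of $m_t$, which we call the **entropy clock**.

Let $T_r=n^{2^r}$, and let epoch $r\ge1$ consist of the rounds $T_{r-1}<t\le T_r$. The clock $\tau_t$ is zero in the first round of each epoch. The empirical means are never reset. With $L_r=420\ln T_r$, the rule is

$$
\beta_t=\Big\lfloor\sqrt{\tau_t/L_r}\Big\rfloor,\qquad \tau_{t+1}=\tau_t+m_t. \tag{3}
$$

```python
def step(means, tau, epoch_end):
    beta = floor(sqrt(tau / (420 * log(epoch_end))))
    probs = softmax(beta * means)
    return sample(probs), tau + max(probs)   # dispersed rounds count less
```
*Figure 1. One round of rule (3). The temperature uses no per-arm counts.*

**Theorem 3.1 (The entropy clock removes the cost of dispersion).** *Suppose that each reward $X$ of arm $i$ satisfies $\mathbb Ee^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. Several arms may be optimal. There is an absolute constant $C$ such that, for all $T\ge n$:*

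*(a) Rule (3) has $\mathbb EN_i(T)\le C\ln T/\Delta_i^2$ for every suboptimal arm.*

*(b) The schedule obtained by replacing $m_t$ with $1/n$ in (3) has $\mathbb EN_i(T)\le Cn\ln T/\Delta_i^2$.*

Part (b) shows that the factor in Theorem 2.3 has the right order. Part (a) also gives $R_T=O(\sqrt{nT\ln T})$, by treating gaps below and above $\sqrt{n\ln T/T}$ separately. We need one standard martingale bound.

**Lemma 3.2 (Counts follow probabilities).** *Let $N(t)$ count which of the first $t$ of a sequence of adapted events occur, and let $P(t)$ be the sum of their conditional probabilities. For $\lambda>0$, the variable $Y=\sup_{t\ge0}[(1-e^{-\lambda})P(t)-\lambda N(t)]$ satisfies $\Pr[Y>z]\le e^{-z}$.*

*Proof.* An indicator $I$ of conditional mean $p$ has conditional expectation $\mathbb Ee^{-\lambda I}\le e^{-(1-e^{-\lambda})p}$. Hence the exponential of the bracket is a nonnegative supermartingale starting at one. Apply Ville's maximal inequality. ∎

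*Proof of Theorem 3.1.* Fix an epoch $r$. Put $\ell=3\ln T_r$ and $L=L_r=140\ell$. Let $E_r$ be the event that, for every arm $i$:

- for all $k\le T_r$, the average of its first $k$ rewards is within $\sqrt{2\ell/k}$ of $\mu_i$;
- for all $t$, we have $N_i(t)\ge S_i(t)/2-\ell$.

The sub-Gaussian tail bound and Lemma 3.2 with $\lambda=1$ give

$$
\Pr[E_r^c]\le(2nT_r+n)e^{-\ell}\le3n/T_r^2.
$$

We claim that on $E_r$, in every round of the epoch with $\beta_t\ge1$,

$$
|\hat\mu_i-\mu_i|\le\tfrac12\max\{\Delta_i,1/\beta_t\}\qquad\text{for all }i. \tag{4}
$$

First note what (4) implies. The largest logit is within $1/(2\beta_t)$ of $\mu_1$, so

$$
\Delta_i/2-1/\beta_t\le\hat\Delta_i\le2\max\{\Delta_i,1/\beta_t\}.
$$

By Lemma 2.1,

$$
\alpha_{t,i}\le m_te^{1-\beta_t\Delta_i/2},\qquad\text{and}\qquad\alpha_{t,i}\ge e^{-2}m_t\ \text{ if }\beta_t\Delta_i\le1. \tag{5}
$$

Both bounds hold trivially when $\beta_t=0$.

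We prove (4) by induction on $t$. Fix $i$ and let $b=\min\{\beta_t,1/\Delta_i\}\ge1$, with $1/0=\infty$. Since $\tau_t\ge Lb^2$, the earlier rounds $s$ of the epoch with $\tau_s<Lb^2$ have clock increments summing to at least $Lb^2$. Each has $\beta_s\le b\le1/\Delta_i$. Applying (5) to them gives $S_i(t-1)\ge e^{-2}Lb^2$. Therefore

$$
N_i(t-1)\ge9\ell b^2-\ell\ge8\ell b^2.
$$

The estimation error is at most $\sqrt{2\ell/(8\ell b^2)}=1/(2b)$, which is (4).

The rounds with $\beta_t=k$ have clock increments summing to at most $(2k+1)L+1\le2L(k+1)$. So on $E_r$, for $0<\Delta_i<1$,

$$
\sum_{t\in\text{epoch }r}\alpha_{t,i}\le2eL\sum_{k\ge0}(k+1)e^{-k\Delta_i/2}
=\frac{2eL}{(1-e^{-\Delta_i/2})^2}\le\frac{49L}{\Delta_i^2}.
$$

Failures of the events $E_r$ contribute at most $\sum_r3n/T_r\le2$ expected pulls. The epochs begun by time $T$ satisfy $\sum_r\ln T_r\le4\ln T$. Adding the initial pull proves (a).

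In (b), the clock increment is $u=1/n$, and $u\le m_t\le nu$. The first inequality preserves the induction. The second multiplies the final sum by at most $n$. ∎

Entropy has guided tuning before, in actor-critic methods (Haarnoja et al., 2018) and in regularised bandit algorithms (Ito et al., 2022). Repeatedly squaring a guessed horizon is also a known device (Auer & Ortner, 2010). The particular role of entropy in (3) is to cancel the dilution in Lemma 2.1 exactly.

## 4. The Limits of Adaptive Temperature

Can one temperature also attain the optimal *constant*? For unit-variance Gaussians, this requires sampling suboptimal arms in proportion to $1/\Delta_i^2$, whereas a fixed temperature samples them in proportion to $e^{-\beta\Delta_i}$. The two are related by

$$
\frac1{x^2}=\int_0^\infty\beta e^{-\beta x}\,d\beta. \tag{6}
$$

We should thus mix temperatures, compensating each for its dispersion. Let $\mathcal L$ be the set of finite sums $\varphi(x)=\sum_ja_je^{-b_jx}$ with $a_j,b_j\in[0,\infty)$.

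**Proposition 4.1 (Entropy weighting realises any mixture).** *Let $\varphi\in\mathcal L$ be nonzero. Choose $\beta=b_j$ with probability proportional to $a_j\exp H_\infty(\mathtt{softmax}(b_j\hat{\boldsymbol\mu}))$. Then arm $i$ is pulled with probability $\varphi(\hat\Delta_i)/\sum_k\varphi(\hat\Delta_k)$.*

*Proof.* By Lemma 2.1, the probability of choosing index $j$ and then arm $i$ is proportional to $a_je^{-b_j\hat\Delta_i}$. Sum over $j$. ∎

The cheapest mixture that gathers the evidence demanded by (1) has cost

$$
c_{\rm B}=\inf\Big\{\sum_{i\ge2}\Delta_i\varphi(\Delta_i):\ \varphi\in\mathcal L,\ \ \varphi(\Delta_i)\ge1/d_i\ \text{ for all }i\ge2\Big\}. \tag{7}
$$

**Theorem 4.2 (The optimal regret of Boltzmann exploration).** *In either model:*

*(a) Every consistent Boltzmann policy has $\liminf R_T/\ln T\ge c_{\rm B}$ on every instance whose second-best arm is unique.*

*(b) There is a Boltzmann policy with $\limsup R_T/\ln T\le c_{\rm B}$ on all instances simultaneously.*

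Hence no use of the history can improve on mixing temperatures. We prove the two parts in Appendices A and B. Describing optimal exploration by a linear programme goes back to Graves & Lai (1997). Our policy follows the pattern of testing, forced exploration and plug-in optimisation used by Combes et al. (2017). Here the extra constraint in the programme comes from `softmax`, which cannot select an arm directly.

**Corollary 4.3 (When one temperature is enough).**

*(a) For Gaussian arms of equal variance, $c_{\rm B}=c_{\rm LR}$.*

*(b) For Bernoulli arms, $c_{\rm LR}\le c_{\rm B}\le2c_{\rm LR}$. If $n\le3$, then $c_{\rm B}=c_{\rm LR}$. For every $n\ge4$, some instance with distinct means has $c_{\rm B}>c_{\rm LR}$.*

*(c) Over Gaussian instances with distinct means and arbitrary known variances, the supremum of $c_{\rm B}/c_{\rm LR}$ is $n-1$.*

The proof is in Appendix C. In (c), dispersion survives every adaptation: the samples needed by one noisy arm are also given to all the quiet arms just above it.

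## 5. Conclusions

The cost of tuning Boltzmann exploration in advance is a factor $\Theta(n)$, and its cause is dispersion. Adapting the temperature to the entropy removes this factor. Mixing temperatures then reaches the exact limit (7), which for equal-variance Gaussian rewards is the limit for all algorithms.

Two refinements are not addressed here:

- The policies of Theorems 3.1 and 4.2 are different. The latter is randomised and is analysed only asymptotically, with a unique best arm.
- We have not optimised the constant in (3), and our worst-case bound exceeds the minimax rate $\sqrt{nT}$ by a factor $\sqrt{\ln T}$.

## A. Proof of Theorem 4.2(a)

Let $\mathbf v=(\mu_2,\dots,\mu_n)$, and let $\hat{\mathbf v}$ be its empirical counterpart. We first observe that

$$
\sup_{0\le\beta<\infty}\big\|\mathtt{softmax}(\beta\hat{\mathbf v})-\mathtt{softmax}(\beta\mathbf v)\big\|_1\longrightarrow0\qquad\text{as }\hat{\mathbf v}\to\mathbf v. \tag{8}
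$$

Indeed, $\mathbf v$ has a unique largest entry. For $\hat{\mathbf v}$ in a small fixed neighbourhood of $\mathbf v$, both distributions therefore converge uniformly to the same point mass as $\beta\to\infty$. On a bounded interval of $\beta$, the claim follows from uniform continuity.

Put $q_t=1-\alpha_{t,1}$. When $\beta_t<\infty$, we have $(\alpha_{t,i})_{i\ge2}=q_t\,\mathtt{softmax}(\beta_t\hat{\mathbf v})$. Define the random function

$$
\varphi_T(x)=\sum_{n<t\le T,\ \beta_t<\infty}\frac{q_t\,e^{-\beta_tx}}{\sum_{j\ge2}e^{-\beta_t\Delta_j}}\ \in\mathcal L,
$$

and let $M_T=\sum_{i\ge2}N_i(T)$. By Lemma 2.2, almost surely $\sum_{n<t\le T}q_t\sim M_T\to\infty$, and only finitely many rounds have both $\beta_t=\infty$ and $q_t>0$. Summing (8) with weights $q_t$ and using $N_i\sim S_i$ gives

$$
\varphi_T(\Delta_i)=N_i(T)+o(M_T)\qquad\text{almost surely, for }i\ge2.
$$

Fix $\epsilon\in(0,1)$. By this and (1), with probability tending to one, all $i\ge2$ satisfy

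$$
\frac{(1-\epsilon)\ln T}{d_i}\le N_i(T)\le\varphi_T(\Delta_i)+\epsilon M_T\le N_i(T)+2\epsilon M_T.
$$

Nonnegative constants belong to $\mathcal L$. On this event, $(\varphi_T+\epsilon M_T)/((1-\epsilon)\ln T)$ is therefore feasible in (7). Hence

$$
(1-\epsilon)c_{\rm B}\ln T\le\sum_{i\ge2}\Delta_i\big(N_i(T)+2\epsilon M_T\big)\le\Big(1+\frac{2\epsilon n}{\Delta_2}\Big)\sum_{i\ge2}\Delta_iN_i(T).
$$

Take expectations, let $T\to\infty$, and then let $\epsilon\to0$. ∎

## B. Proof of Theorem 4.2(b)

### B.1. The Policy

Let $f(t)=\ln(1+t\ln^2t)$ and $\hat d_i=d_i(\hat\mu_i,\max_j\hat\mu_j)$, with $1/\infty=0$. Call an arm of largest empirical mean a *leader*.

Round $t$ is *greedy* if the leader is unique and $N_i(t-1)\hat d_i\ge f(t)$ for every other arm. In a greedy round, set $\beta_t=\infty$. Number the remaining, *exploratory*, rounds by $s=1,2,\dots$. In exploratory round $s$:

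1. If $s$ is a perfect square or the leader is not unique, set $\beta_t=0$.
2. Otherwise, call $\varphi\in\mathcal L$ *admissible* if its parameters are rational, $1\le\varphi(0)\le s^{1/4}$, and $\varphi(\hat\Delta_i)\ge1/\hat d_i$ for every non-leader. If there is no admissible function, set $\beta_t=0$.
3. Otherwise, take the first admissible $\varphi$, in a fixed enumeration, whose estimated cost $\sum_i\hat\Delta_i\varphi(\hat\Delta_i)$ is within $1/s$ of the infimum over admissible functions. Draw $\beta_t$ as in Proposition 4.1.

In step 3, arm $i$ is pulled with probability $\varphi(\hat\Delta_i)/W_t$, where

$$
1\le W_t:=\sum_k\varphi(\hat\Delta_k)\le ns^{1/4}. \tag{9}
$$

### B.2. Analysis

Fix an instance and $\eta\in(0,1)$. Constants in $O(\cdot)$ may depend on both.

Choose $\varphi^\circ\in\mathcal L$ with rational parameters and $\varphi^\circ(0)\ge1$, satisfying the constraints of (7) strictly at a cost below $c_{\rm B}+\eta$. To obtain one, take a nearly optimal function, add a small constant and a term $2e^{-bx}$ with large $b$, and perturb the parameters.

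Call a round *accurate* if $|\hat\mu_i-\mu_i|\le\epsilon$ for all $i$. By continuity, we can choose $0<\epsilon<\Delta_2/2$ such that in accurate rounds:

- $\varphi^\circ$ satisfies the estimated constraints, with estimated cost at most $c_{\rm B}+\eta$;
- $\Delta_i\le(1+\eta)\hat\Delta_i$ and $(1+\eta)^{-1}\le\hat d_i/d_i\le1+\eta$ for all $i\ge2$.

Let $s_0=\max\{\varphi^\circ(0)^4,1/\eta\}$. An exploratory round is *regular* if it is accurate, $s\ge s_0$, and $s$ is not a square. Every regular round reaches step 3. We bound the regret of each kind of round.

**Greedy rounds.** This step is the usual argument for KL-UCB (Lattimore & Szepesvári, 2020, Chapter 10). We use two standard facts, valid in both models. For $x\le y\le\mu_1$,

$$
d_1(x,\mu_1)\ge d_1(x,y)+d_1(y,\mu_1),
$$

and $d_1(x,y)$ is nondecreasing in $y\ge x$. Also, if $\bar X_k$ is the average of the first $k$ rewards of arm 1, Chernoff's bound gives

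$$
\Pr\big[\bar X_k\le\mu_1,\ k\,d_1(\bar X_k,\mu_1)\ge z\big]\le e^{-z}.
$$

Each pull of arm $i$ with $\hat\mu_i>\mu_i+\epsilon$ occurs at a different sample count. The corresponding probabilities decay exponentially in that count, so there are $O(1)$ such pulls in expectation.

In any other greedy pull of a suboptimal arm, $\hat\mu_1<\max_j\hat\mu_j\le y:=\mu_1-\epsilon$. With $k=N_1(t-1)$, the greedy test implies $k\,d_1(\bar X_k,y)\ge f(t)$. Hence

$$
k\,d_1(\bar X_k,\mu_1)\ge f(t)+k\,d_1(y,\mu_1).
$$

For given $t$ and $k$, this event has probability at most $e^{-f(t)-kd_1(y,\mu_1)}$, which is summable over both. Greedy rounds thus contribute $O(1)$ regret.

**Inaccurate exploratory rounds.** Generate the arms pulled in square rounds from one i.i.d. uniform sequence. Before exploratory round $s$, the first $h=\lfloor\sqrt{s-1}\rfloor$ terms of this sequence have been used.

Except with probability $ne^{-h/(8n)}$, these terms contain every arm at least $h/(2n)$ times. The probability that some arm's average deviates by more than $\epsilon$ at some sample count $k\ge h/(2n)$ is $O(e^{-ch})$, for a constant $c>0$. Both bounds are summable in $s$. The total number $I$ of inaccurate exploratory rounds therefore has $\mathbb EI=O(1)$.

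**Regular rounds.** Let $U(T)$ be the sum of $1/W_t$ over regular rounds $t\le T$. The function chosen in a regular round has estimated cost at most $c_{\rm B}+2\eta$. These rounds therefore contribute regret at most

$$
(1+\eta)(c_{\rm B}+2\eta)\,\mathbb EU(T). \tag{10}
$$

In a regular round, arm $i\ge2$ is pulled with probability at least $\rho_i/W_t$, where $\rho_i=1/((1+\eta)d_i)$. Choose $\lambda>0$ with $\lambda/(1-e^{-\lambda})=1+\eta$. Apply Lemma 3.2 to the pulls of arm $i$, conditioning on the history before $\beta_t$ is drawn. This gives a variable $Y_i\ge0$ with $\mathbb EY_i\le1$ such that, for all $t$,

$$
\rho_iU(t)\le(1+\eta)N_i(t)+\frac{Y_i}{1-e^{-\lambda}}.
$$

Let $t$ be the last regular round up to $T$, if there is one. Arm 1 was the unique leader and the greedy test failed. So some $i\ge2$ had

$$
N_i(t-1)<f(T)/\hat d_i\le(1+\eta)^2\rho_if(T).
$$

By (9), $U(T)\le U(t-1)+1$. It follows that

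$$
U(T)\le1+(1+\eta)^3f(T)+\sum_{i\ge2}\frac{Y_i}{\rho_i(1-e^{-\lambda})},
$$

and so $\mathbb EU(T)\le(1+\eta)^3f(T)+O(1)$.

**Square rounds.** Let $K$ be the number of exploratory rounds up to $T$. By (9), at most $nK^{1/4}U(T)$ of them are regular. Thus

$$
K\le\sqrt K+s_0+I+nK^{1/4}U(T).
$$

For $K\ge4$, this implies $K^{3/4}\le2(s_0+I+nU(T))$. Hence $\mathbb EK^{3/4}=O(\ln T)$. By Jensen's inequality, the expected number of square rounds is at most $\mathbb E\sqrt K=O((\ln T)^{2/3})$.

At most $n+s_0$ rounds remain, and all gaps are below one. Combining these bounds with (10) and $f(T)\sim\ln T$ gives

$$
\limsup_{T\to\infty}\frac{R_T}{\ln T}\le(1+\eta)^4(c_{\rm B}+2\eta).
$$

The policy does not depend on $\eta$, so we may let $\eta\to0$. ∎

## C. Proof of Corollary 4.3

The constraints in (7) give $c_{\rm B}\ge c_{\rm LR}$. The infimum is unchanged if we also allow Laplace transforms of positive measures on $[0,\infty)$ that are finite at the positive gaps. Indeed, such a transform is approximated at finitely many points by members of $\mathcal L$, and adding a small constant restores feasibility.

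**(a)** By (6), we may take $\varphi(x)=2\sigma^2/x^2$. It meets every constraint with equality.

**(b)** Write $\mu=\mu_1$. For $0<x<\mu$, let $D(x)=d(\mu-x,\mu)$ be the Bernoulli divergence, and let $g=1/D$. Taylor's formula gives

$$
D(x)=x^2\int_0^1\frac{1-u}{(\mu-ux)(1-\mu+ux)}\,du.
$$

We have $(1-u)\mu\le\mu-ux\le\mu$. Also, $h(u)=1/(1-\mu+ux)$ is decreasing, so $\int_0^1(1-u)h\ge\frac12\int_0^1h$. Evaluating $\int_0^1h$ yields

$$
\psi\le g\le2\psi,\qquad\text{where}\quad\psi(x)=\frac{\mu}{x\ln\big(1+x/(1-\mu)\big)}.
$$

Now $1/\ln(1+z)=\int_0^\infty(1+z)^{-a}\,da$, and $(1+z)^{-a}$ is the Laplace transform of a gamma distribution. The function $1/x$ is also a Laplace transform, and products of transforms are transforms of convolutions. So $2\psi$ is allowed in (7). It is feasible and costs at most $2c_{\rm LR}$.

If $n\le3$, there are at most two positive gaps. Since $g$ is positive and decreasing, one function $ae^{-bx}$ with $b\ge0$ agrees with it at both. Hence $c_{\rm B}=c_{\rm LR}$.

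As $x\uparrow\mu$, we have $D(x)\to-\ln(1-\mu)$ and $D'(x)\to+\infty$, so $g'(x)\to-\infty$. Thus $g$ is not convex, and there are $x_1<x_2<x_3$ in $(0,\mu)$ with $g(x_2)$ strictly above the chord between $x_1$ and $x_3$. For $n\ge4$, take an instance with distinct means that has these three among its gaps. If $c_{\rm B}=c_{\rm LR}$, a minimising sequence in (7) converges to $g$ at all three points. This is impossible, because every member of $\mathcal L$ is convex.

**(c)** The function $\varphi(x)=\sum_{i\ge2}d_i^{-1}e^{1-x/\Delta_i}$ is feasible. Since $xe^{1-x/\Delta_i}\le\Delta_i$ for all $x\ge0$, its cost is at most $(n-1)c_{\rm LR}$.

Conversely, take distinct positive gaps in $[(1-\epsilon)\Delta,\Delta]$, with $\Delta_n=\Delta$. Give arm $n$ variance one and the other arms variance $\sigma^2$. Members of $\mathcal L$ are nonincreasing, so every feasible function is at least $2/\Delta^2$ at every gap. Hence $c_{\rm B}\ge2(n-1)(1-\epsilon)/\Delta$, whereas $c_{\rm LR}\to2/\Delta$ as $\sigma\to0$. Letting $\epsilon\to0$ completes the proof. ∎
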